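\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ka}{\varkappa}
\newcommand{\ve}{\varepsilon}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}

\begin{document}
\begin{frontmatter}
\runtitle{The price of linearity in minimax estimation}
\title{The price of linearity in minimax estimation with $\ell_p$ bounds: sharp exponents for discrete-time DAEs and a pathwidth criterion for networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the input and the measurement noise of a linear equation lie in an ellipsoid, one linear estimate of the state is minimax for every seminorm loss. This paper determines how much is lost when the ellipsoid is replaced by an $\ell_p$ ball. The \emph{price of linearity} is the best factor within which one linear estimator, using the whole measurement record, attains the minimax worst-case error for all such losses. For time-varying, possibly non-causal, discrete-time differential-algebraic equations (DAEs) with $n$ states, the largest price over all models and finite horizons is $n^{|1/2-1/p|+o(1)}$ for fixed $1<p<\infty$. This is the same exponent as for $n$ constant parameters. For $p=1,\infty$ the exponent jumps: the largest price lies between $n$ and $2n+1$. For equations posed on a graph, with $p\ne2$ and a fixed number $n\ge2$ of states per vertex, the largest price is bounded above and below by powers of the pathwidth. It therefore stays bounded on a family of graphs if and only if the pathwidth does.
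\end{abstract}
\end{frontmatter}

\section{Introduction}
Rectangular DAEs cover state-space systems, algebraic constraints and unknown inputs in one form. Zhuk~\cite{Zhuk} extended the set-membership estimator of~\cite{BR} to such equations. Behind his recursion is a property of ellipsoidal bounding sets: the least-squares trajectory is minimax in all directions at once \cite[Proposition~1]{Zhuk}. One can compute it before deciding which feature of the trajectory matters.

Amplitude bounds and other $\ell_p$ bounds on the disturbances do not have this property. Each linear functional of the state still has its own optimal linear estimate, and any trajectory consistent with the data is optimal within a factor $2$ \cite{MR,MT}. But the first construction depends on the functional, and the second is nonlinear. We ask how well \emph{one linear} estimator can do for \emph{all} seminorm losses. The best factor is called the price of linearity (Definition~\ref{d:price}). Throughout,
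$$\ka=|1/2-1/p|.$$

The question is one about projections in $\ell_p$. By Lewis's theorem~\cite{Lewis}, a subspace of dimension $N$ is the range of a projection of norm at most $N^\ka$, and the exponent is sharp~\cite{Sobczyk}. This settles the estimation of $N$ constant parameters. For a DAE with $n$ states on the horizon $0,\dots,\tau$ it gives only $(n(\tau+1))^\ka$.

Better bounds are known for particular subspaces. Orthogonal projections onto splines are bounded in $L_\infty$ independently of the knots~\cite{Shadrin}. For flows in graphs, an averaged bound on weighted least-squares projections~\cite{SRS} leads to good convex combinations of such projections~\cite{GHRSS}, and to a single good one~\cite{Single}. Graphs of bounded pathwidth embed into random trees with bounded distortion~\cite{LS}. On the time-invariant side, Fourier multipliers with $N$ jumps obey $L_p$ bounds with the exponent $\ka$, see~\cite{NOT}. These results use the structure of splines, of flows or of translations, none of which a general DAE has.

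This paper has two main results. The first (Theorem~\ref{t:dae}) finds the growth of the largest price $\lambda_p(n)$ over all DAEs with $n$ states and all finite horizons:
\begin{align*}
&\lambda_p(n)=n^{\ka+o(1)}&&\text{for fixed }1<p<\infty,\\
&n\le\lambda_p(n)\le 2n+1&&\text{for }p=1,\infty.
\end{align*}
The second line is elementary, and interpolation with $p=2$ would suggest the exponent $2\ka$ in the first. The true exponent is half of that. Up to the $o(1)$ term, \emph{Lewis's theorem remains valid with the dimension replaced by the state dimension}. In the upper bounds $n$ may be replaced by the largest dimension of the minimax observable subspace of~\cite{Zhuk}.

The second result (Theorem~\ref{t:net}) says which sparse linear equations behave in this way. For equations posed on a graph of pathwidth $\pi$, with a fixed number $n\ge2$ of states per vertex and $1<p<\infty$, $p\neq2$, the largest price lies between constant multiples of $\pi^{\ka/12}$ and $(\pi+1)^{\ka+\ve}$. For every $p\ne2$, a bound independent of the size of the network exists exactly when the pathwidth is bounded. It fails on binary trees, although least squares is recursive there too. Corollary~\ref{c:norm} adds that, among symmetric norms, only those equivalent to an $\ell_p$ norm admit a bound independent of the horizon.

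Three restrictions apply. Errors are worst-case over all measurements, rather than conditional on the observed ones. The estimators are smoothers: they use the whole record. Finally, the upper bounds come from least squares with scalar weights, and we prove that the weights exist without giving an efficient algorithm for them.

The main step is a vector-valued inequality for matrices whose off-diagonal blocks have low rank (Lemma~2). Its proof borrows random dyadic grids from~\cite{NTV} and stopping times of the kind used in~\cite{Lacey}. As in~\cite{NOT}, the influence of distant data on an interval is treated as an element of a space of small dimension. Time-varying coefficients allow no uniform pointwise bound on such elements. We replace it by a count of the modes active at each time scale and by a recursion over groups of scales.

Section~2 treats an abstract linear equation and bounds the price by its width (Proposition~\ref{p:main}). Section~3 applies this to DAEs and networks, proves the lower bounds, gives an example and discusses other bounding sets.

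\textbf{Notation.} \emph{Vectors:} $|\cdot|$ is the Euclidean norm; for $v=(v_0,\dots,v_\tau)$ with $v_k\in\R^d$, $\|v\|_p$ is the $\ell_p$ norm of $(|v_k|)_k$; $1/p+1/p'=1$. \emph{Linear mappings:} $A_{jk}$ are the $d\times d$ blocks of $A$ and $|A_{jk}|$ their spectral norms; $\|A\|_p$ is the induced norm, $\|A\|=\|A\|_2$, and $\|A\|_*$ is the sum of the singular values; $Q_k$ keeps the blocks $0,\dots,k$ of a vector and sets the rest to zero; $\Gamma_k(A)=(\Id-Q_k)AQ_k$. \emph{Sets:} $c(G,\cdot)$ is the support function of $G$; $|I|$ is the measure of $I\subset\R$ and $1_I$ is multiplication by its indicator. \emph{Constants:} $C$ and $c$ are positive and absolute unless subscripted, and may change from line to line.

\section{Linear minimax estimation for an equation of small width}
Let $\varphi$ be an unknown element of a finite-dimensional space, subject to
\begin{equation}\label{e:model}
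L_k\varphi=f_k,\quad y_k=H_k\varphi+g_k,\quad k=0,\dots,\tau .
\end{equation}
The linear maps $L=(L_k)$ and $H=(H_k)$ are arbitrary. Given positive definite $S_k,R_k$, put
$$(M\varphi)_k=(S_k^{1/2}L_k\varphi,\,R_k^{1/2}H_k\varphi),\quad \bar y_k=(0,R_k^{1/2}y_k).$$
After padding with zeros, all blocks lie in one space $\R^d$. The weighted disturbance is $M\varphi-\bar y$, with blocks $(S_k^{1/2}f_k,-R_k^{1/2}g_k)$. We assume that it lies in the unit ball of $\|\cdot\|_p$. The a posteriori set is then
$$\mathscr G(y)=\{\varphi:\|M\varphi-\bar y\|_p\le1\}.$$
An estimator is any map $y\mapsto\hat\varphi(y)$. For a seminorm $\mathcal N$ let
$$e(\hat\varphi,\mathcal N)=\sup_y\sup_{\varphi\in\mathscr G(y)}\mathcal N(\varphi-\hat\varphi(y)),$$
and let $e^*(\mathcal N)$ be the infimum over all estimators, linear or not.

\begin{Def}\label{d:price}
The price of $\hat\varphi$ is the infimum of those $\lambda>0$ for which $e(\hat\varphi,\mathcal N)\le\lambda e^*(\mathcal N)$ for every seminorm $\mathcal N$. The price of linearity of the model is the infimum of the prices of linear estimators.
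\end{Def}

A linear estimator has price at most $\lambda>0$ if and only if
\begin{equation}\label{e:price}
\|M(\varphi-\hat\varphi(y))\|_p\le\lambda\|M\varphi-\bar y\|_p\quad\text{for all }\varphi,y.
\end{equation}
Indeed, by homogeneity \eqref{e:price} says that every possible error lies in $\lambda\mathscr G(0)$. This is sufficient, because the symmetry of $\mathscr G(0)$ gives $e^*(\mathcal N)\ge\sup_{\mathscr G(0)}\mathcal N$. For necessity take $\mathcal N=|\langle\ell,\cdot\rangle|$. Since $\mathscr G(y)-\mathscr G(y)\subset2\mathscr G(0)$, the midpoint estimate gives $e^*(\mathcal N)\le c(\mathscr G(0),\ell)$, and the separation theorem applies.

\begin{Def}
For a subspace $V\subset(\R^d)^{\tau+1}$ put $V_k=\{v\in V:Q_kv\in V\}$. The width of $V$ is $\max_k\dim V/V_k$.
\end{Def}

This is the state complexity of a trellis in coding theory \cite{FT,Kashyap}. It never exceeds $\dim V$. Our goal is to bound the price by the width of the range of $M$. For positive numbers $w_k$, let $\hat\varphi_w(y)$ be the minimizer of least norm of
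\begin{equation}\label{e:wls}
\sum_k w_k|(M\varphi-\bar y)_k|^2 .
\end{equation}

\begin{Prop}\label{p:main}
Let the range $V$ of $M$ have width at most $r$, where $r\ge1$.

(a) If $1<p<\infty$ and $\ve>0$, then some $\hat\varphi_w$ has price at most $C_{p,\ve}r^{\ka+\ve}$.

(b) If $p\in\{1,\infty\}$ and $\ve>0$, then some $\hat\varphi_w$ has price at most $2r+1+\ve$.

In both cases $V$ is the range of a projection whose $\ell_p$ norm obeys the same bound.

(c) Let $1\le p\le\infty$, $R_k=\Id$ and $S_k=s\Id$. If for every $s>0$ some linear estimator has price at most $\lambda$, then $V^0=\{H\varphi:L\varphi=0\}$ is the range of a projection of $\ell_p$ norm at most $\lambda$.
\end{Prop}

\begin{pf}
We begin with (c). Let $\hat\varphi^s$ be the estimators. Taking $\varphi=0$ in \eqref{e:price} gives $\|H\hat\varphi^s\|_p\le\lambda$ and $\|L\hat\varphi^s\|_p\le\lambda s^{-1/2}$. Taking $L\varphi=0$ and $y=H\varphi$ shows that $H\hat\varphi^s$ is the identity on $V^0$. The distance from $H\varphi$ to $V^0$ is at most a fixed multiple of $\|L\varphi\|_p$. Hence any limit point of $H\hat\varphi^s$ as $s\to\infty$ is the required projection.

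Let $P_w$ be the projection onto $V$ that is orthogonal for $\sum w_k|v_k|^2$. Then
$$M(\varphi-\hat\varphi_w(y))=P_w(M\varphi-\bar y),$$
so for (a) and (b) it suffices to bound $\|P_w\|_p$. Given positive numbers $\mu_k$, put $w_k=\mu_k^{1-2/p}$, and let $D$ multiply block $k$ by $w_k^{1/2}$. Then $P_w=D^{-1}\Pi D$, where $\Pi=\Pi(\mu)$ is the orthogonal projection onto $DV$. It depends continuously on $\mu$, and $DV$ has the same width as $V$.

For the orthogonal projection $\Pi$ onto any subspace $U$,
\begin{equation}\label{e:hankel}
\rk\Gamma_k(\Pi)=\dim U/U_k,\qquad\|\Gamma_k(\Pi)\|\le\tfrac12 .
\end{equation}
To see this, note that the skew-symmetric matrix $Q_k\Pi-\Pi Q_k$ is off-diagonal both for the splitting defined by $Q_k$ and for that defined by $\Pi$. Its rank is therefore twice that of $\Gamma_k(\Pi)$, and also twice that of $(\Id-\Pi)Q_k\Pi$. The kernel of the last map on $U$ is $U_k$. The norm bound follows from $\Gamma_k(\Pi)=\Gamma_k(\Pi-\frac12\Id)$.

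We choose $\mu$ by Ky Fan's inequality~\cite{Fan}: if $\psi(\sigma,\sigma')$ is continuous on the square of a simplex, affine in $\sigma'$, and $\psi(\sigma,\sigma)\le\lambda$ for all $\sigma$, then some $\sigma$ satisfies $\psi(\sigma,\sigma')\le\lambda$ for all $\sigma'$. Passing from an averaged bound to good weights is also the scheme of \cite{GHRSS,Single}. The averaged bounds are given by two lemmas, proved below.

\textbf{Lemma 1.} \emph{For every block matrix $A$ and all $\mu_k>0$,}
$$\sum_{k<j}|A_{jk}|\sqrt{\mu_j\mu_k}\le2\max_i\|\Gamma_i(A)\|_*\sum_k\mu_k .$$

Put $\rho_j(\mu)=\sum_k|\Pi_{jk}|\sqrt{\mu_k/\mu_j}$. By Lemma~1, \eqref{e:hankel} and $|\Pi_{jj}|\le1$,
$$\sum_j\mu_j\rho_j(\mu)\le(2r+1)\sum_j\mu_j .$$
Apply Ky Fan's inequality to $\psi(\sigma,\sigma')=\sum\sigma'_j\rho_j(\mu)$, where $\mu_j=\sigma_j+\delta$ and $\delta>0$. We obtain $\mu$ with $\rho_j\le(2r+1)(1+(\tau+1)\delta)$ for all $j$. The $\rho_j$ are the row sums of $(|(P_w)_{jk}|)$ if $p=\infty$, and its column sums if $p=1$. Taking $\delta$ small proves (b).

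For (a), let $\|A\|_{(p)}$ be the supremum of $\E\langle Au,z\rangle$ over all random vectors $u,z$ on finite probability spaces $\Omega$ such that
\begin{equation}\label{e:uz}
\sum_k\|u_k\|_{L_p(\Omega)}^2=\sum_k\|z_k\|^2_{L_{p'}(\Omega)}=1 .
\end{equation}
This is the supremum over $\Omega$ of the norms of $A$ on $\ell_2(L_p(\Omega;\R^d))$. Call $A$ \emph{admissible} if it is symmetric, its diagonal blocks vanish, $\|A\|\le1$, and $\rk\Gamma_k(A)\le r$ for all $k$.

\textbf{Lemma 2.} \emph{If $A$ is admissible, $2<p<\infty$ and $\ve>0$, then $\|A\|_{(p)}\le C_{p,\ve}r^{1/2+\ve}$.}

For admissible $A$ we also have $\|A\|_{(2)}\le1$. For $2<p<q<\infty$, complex interpolation \cite[Section~5.1]{BL} gives
$$\|A\|_{(p)}\le(2\|A\|_{(q)})^{\ka/(1/2-1/q)},$$
where the factor $2$ accounts for complexification. Taking $q$ large yields $\|A\|_{(p)}\le C_{p,\ve}r^{\ka+\ve}$. Since $A$ is symmetric, $\|A\|_{(p')}=\|A\|_{(p)}$, so this holds for all $1<p<\infty$. The matrix $\Pi$ and its block diagonal both lie between $0$ and $\Id$, so their difference is admissible. Therefore
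\begin{equation}\label{e:Pip}
\|\Pi(\mu)\|_{(p)}\le C_{p,\ve}r^{\ka+\ve}\quad\text{for all }\mu .
\end{equation}
Choose finitely many pairs $(u^\omega,z^\omega)$, $\omega\in\Omega$, with $\|u^\omega\|_p=\|z^\omega\|_{p'}=1$, such that $\|P\|_p\le2\max_\omega\langle Pu^\omega,z^\omega\rangle$ for every matrix $P$. To a probability $\sigma$ on $\Omega$ assign
$$\mu_k=\E_\sigma|u_k|^p+\E_\sigma|z_k|^{p'}+1/(\tau+1)$$
and the corresponding $w$. Put $\psi(\sigma,\sigma')=\E_{\sigma'}\langle P_wu,z\rangle$. Both $\|(Du)_k\|_{L_p(\sigma)}$ and $\|(D^{-1}z)_k\|_{L_{p'}(\sigma)}$ are at most $\mu_k^{1/2}$, and $\sum\mu_k=3$. Thus $\psi(\sigma,\sigma)\le3\|\Pi(\mu)\|_{(p)}$. Ky Fan's inequality and \eqref{e:Pip} prove (a).

\textbf{Proof of Lemma 1.} We adapt to time-varying kernels the bound of an impulse response by the sum of the Hankel singular values \cite{BD,GCP}. Assume $\sum\mu_k=1$, and divide $[0,1)$ into consecutive intervals $J_k$ of lengths $\mu_k$. For $0<\zeta<2$ and $k<j$ let
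$$\omega_{jk}(\zeta)=|\{s\in J_k:\zeta-s\in J_j\}|.$$
Then $\sum_k\omega_{jk}\le\mu_j$, $\sum_j\omega_{jk}\le\mu_k$ and $\int_0^2\omega_{jk}\,d\zeta=\mu_j\mu_k$.

Fix $\zeta$. As $s$ increases, $k$ does not decrease and $j$ does not increase. So there is one index $i$ with $k\le i<j$ whenever $\omega_{jk}(\zeta)>0$. Write $\Gamma_i(A)=XY$, where $X$ and $Y$ have squared Frobenius norm $\|\Gamma_i(A)\|_*$. Then $A_{jk}=X_jY_k$ for these pairs, and
\begin{align*}
\sum_{k<j}\frac{\omega_{jk}|A_{jk}|}{\sqrt{\mu_j\mu_k}}
&\le\sum_{k\le i<j}\frac{\omega_{jk}}2\Big(\frac{|X_j|^2}{\mu_j}+\frac{|Y_k|^2}{\mu_k}\Big)\\
&\le\|\Gamma_i(A)\|_* .
\end{align*}
Integration over $\zeta$ proves the lemma.

\textbf{Proof of Lemma 2.} Let $\Lambda$ be the supremum of $\|A\|_{(p)}$ over admissible matrices of all sizes. Fix such an $A$ and $u,z$ satisfying \eqref{e:uz}. Put
$$\mu_k=\tfrac12\big(\|u_k\|_{L_p}^2+\|z_k\|_{L_{p'}}^2\big)$$
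and discard the indices with $\mu_k=0$. With $J_k$ as above, define for $s\in J_k$ and $t\in J_j$
$$a(t,s)=\frac{A_{jk}}{\sqrt{\mu_j\mu_k}},\quad \tilde u(s)=\frac{u_k}{\sqrt{2\mu_k}},\quad \tilde z(t)=\frac{z_j}{\sqrt{2\mu_j}},$$
and extend these functions by zero. Let $\mathcal A$ be the integral operator with kernel $a$. Then $\E\langle\mathcal A\tilde u,\tilde z\rangle=\frac12\E\langle Au,z\rangle$ and
\begin{equation}\label{e:unit}
\|\tilde u(s)\|_{L_p}\le1,\quad\|\tilde z(t)\|_{L_{p'}}\le1\quad\text{for all }s,t.
\end{equation}
Up to an isometry, $\mathcal A$ averages over the intervals $J_k$ and then applies $A$. So its norm is at most $1$ on $L_2$ and at most $\Lambda$ on $L_2(L_p)$. Lemma~1 gives
\begin{equation}\label{e:mass}
\iint|a|\le4r,
\end{equation}
and hence $\Lambda\le8r<\infty$. Also
\begin{equation}\label{e:rank}
\rk\big(1_{[v,\infty)}\mathcal A1_{(-\infty,v)}\big)\le2r\quad\text{for all }v\in\R .
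\end{equation}
Indeed, for $v\in J_k$ this operator is the sum of one part coming from $\Gamma_{k-1}(A)$ and one coming from $\Gamma_k(A)$, because $A_{kk}=0$.

Bisect an interval $I_0$ repeatedly, down to some finite depth. The resulting intervals are called dyadic, and those of the last generation are leaves. If $B$ is an operator on $L_2(I_0;\R^d)$ and a non-leaf $I$ has halves $I',I''$, put
$$B_I=1_{I'}B1_{I''}+1_{I''}B1_{I'} .$$
We say that $B$ has \emph{load} at most $m$ if $B=\sum_IB_I$ and $\sum_{I\ni t}\rk B_I\le m$ for every $t$.

\textbf{Lemma 3.} \emph{There are an interval $I_0\supset[0,1)$ of length $2$, a set $Z\subset[0,1)$ with $|Z|\ge63/64$, and an operator $B$ of load at most $Cr\log(2r)$ with the following properties: $\|B\|\le2$, the kernel $b$ of $B$ vanishes outside $Z\times Z$, and $\iint_{Z\times Z}|a-b|\le1$.}

\textbf{Lemma 4.} \emph{Normalize the measure of $I_0$ to one. Let $\|B\|\le1$, let $B$ have load at most $m$, where $m\ge1$, and let $2\le q<\infty$, $\ve>0$. There is a function $\Phi\ge1$ with $\|\Phi\|_{L_2}\le C_{q,\ve}m^{1/2+\ve}$ such that}
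\begin{equation}\label{e:env}
\int(|Bx|/\Phi)^q\le\int|x|^2\quad\text{\emph{whenever} }|x|\le1\text{ \emph{pointwise}}.
\end{equation}

Take $B$ from Lemma~3 and apply Lemma~4 to $B/2$ with $q=2p$. Fix a measurable field of unit vectors $\mathbf e(s)\in\R^d$. The sublinear map $\phi\mapsto|B(\phi\mathbf e)|/(2\Phi)$ has norm at most $1$ on $L_2$, and it sends the indicator of a set $F$ to a function of $L_q$ norm at most $|F|^{1/q}$. By the Marcinkiewicz theorem for restricted types \cite[Chapter~V, Section~3]{SW}, its norm on $L_p$ is at most $C_p$. Every $x$ has the form $\phi\mathbf e$, so $\|Bx/\Phi\|_{L_p}\le C_p\|x\|_{L_p}$.

The function $\Phi$ is not random. By \eqref{e:unit}, H\"older's inequality and Fubini's theorem,
\begin{align*}
\E\langle B\tilde u,\tilde z\rangle&\le\int\Phi(t)\,\|B\tilde u(t)/\Phi(t)\|_{L_p(\Omega)}\,dt\\
&\le C\|\Phi\|_{L_2}\Big(\E\int|B\tilde u/\Phi|^p\Big)^{1/p}\le C_p\|\Phi\|_{L_2}.
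\end{align*}
The parts of $\tilde u$ and $\tilde z$ outside $Z$ have norm at most $1/8$ in $L_2(L_p)$ and $L_2(L_{p'})$ respectively. Removing them changes $\E\langle\mathcal A\tilde u,\tilde z\rangle$ by at most $\Lambda/4$. Replacing $a$ by $b$ then changes it by at most $1$. Thus
$$\tfrac12\E\langle Au,z\rangle\le\Lambda/4+1+C_{p,\ve}(r\log2r)^{1/2+\ve}.$$
Take the supremum over $A,u,z$. Since $\Lambda<\infty$ and $\ve$ is arbitrary, Lemma~2 follows.

\textbf{Proof of Lemma 3.} Let $I_0=[\vartheta-1,\vartheta+1)$ with $\vartheta$ uniform on $[0,1]$. For now we bisect indefinitely. In this proof $\E$ refers to $\vartheta$, and $h$ runs over $1,\frac12,\frac14,\dots$ For measurable $\psi\ge0$,
\begin{equation}\label{e:grid}
\E\sum_{v\in\vartheta+h\mathbb Z}h\,\psi(v)=\int\psi .
\end{equation}
All quantities below are measurable, since $a$ is a step function. Fix $\gamma=2^{-l}$ with an integer $l\ge1$. To each dyadic interval $[v-h,v+h)$ assign
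$$A_{v,h}=1_{[v,v+h)}\,\mathcal A\,1_{[v-h,v-\gamma h)} .$$
We shall show that these operators have few large singular values in total.

\emph{Step 1: one interval.} Let $\mathcal R_v$ be the range of $1_{(-\infty,v)}\mathcal A1_{[v,\infty)}$. It has dimension at most $2r$ by \eqref{e:rank}, and it is zero unless $0<v<1$. For $I=[v',v)$, restriction to $(-\infty,v')$ is a contraction $W_I:\mathcal R_v\to\mathcal R_{v'}$. If $I$ is divided into consecutive pieces $J$, then $W_I$ is the product of the $W_J$. Let $s_1(I)\ge\dots\ge s_{2r}(I)$ be the singular values of $W_I$, padded with zeros. For $0<\delta\le1/16$ put
\begin{align*}
N^+(I)&=\#\{i:s_i(I)^2>\delta\},\\
N^-(I)&=\#\{i:s_i(I)^2\ge1-\delta\}.
\end{align*}
Let $N_{v,h}(\sigma)$ count the singular values of $A_{v,h}$ exceeding $\sigma$. With $S=[v-h,v)$ and $J=[v-\gamma h,v)$, we claim that
\begin{equation}\label{e:count}
N_{v,h}(2\sqrt\delta)\le N^+(J)-N^-(S).
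\end{equation}
The adjoint of $A_{v,h}$ is a contraction into $\mathcal R_v$ followed by restriction to $S\setminus J$. It suffices to bound the singular values of this restriction.

There is a subspace $U_1\subset\mathcal R_v$ of codimension $N^+(J)$ on which restriction to the left of $J$ has norm at most $\sqrt\delta$. There is a subspace $U_2\subset\mathcal R_v$ of dimension $N^-(S)$ on which restriction to $S$ has norm at most $\sqrt\delta$. For $x_i\in U_i$, splitting the integral at $v-\gamma h$ gives
$$|\langle x_1,x_2\rangle|\le2\sqrt\delta\,\|x_1\|\|x_2\|\le\tfrac12\|x_1\|\|x_2\|.$$
Hence $\|x_1\|+\|x_2\|\le2\|x_1+x_2\|$. So the sum $U_1+U_2$ is direct, and on it restriction to $S\setminus J$ has norm at most $2\sqrt\delta$. Its codimension is $N^+(J)-N^-(S)$, which proves \eqref{e:count}.

\emph{Step 2: summing over scales.} Fix $i$. The maximal dyadic intervals $I^*$ with $s_i(I^*)^2>\delta$ are disjoint and lie in $[0,1]$. Divide one of them into its $2^j$ dyadic descendants $J$ of generation $j$. The norm of the $i$th exterior power is submultiplicative, and all singular values are at most $1$. Therefore
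$$\delta^{2r}\le s_1(I^*)^2\cdots s_i(I^*)^2\le\prod_Js_i(J)^2 .$$
At most $K=2r\delta^{-1}\ln(1/\delta)$ of these $J$ can have $s_i(J)^2<1-\delta$. Since $\sum_j\min(1,K2^{-j})\le\log_2K+3$, summation over $j$, $I^*$ and $i$ gives
\begin{equation}\label{e:packing}
\sum_{I\text{ dyadic}}|I|\,(N^+(I)-N^-(I))\le Cr\log(r/\delta).
\end{equation}
Put $n^\pm(h)=\int N^\pm([v-h,v))\,dv$, so that $0\le n^\pm\le2r$. By \eqref{e:grid} and \eqref{e:packing}, $\sum_h(n^+(h)-n^-(h))\le Cr\log(r/\delta)$. The partial sums of $\sum_h(n^-(\gamma h)-n^-(h))$ telescope and are at most $2rl$. Now \eqref{e:grid} and \eqref{e:count}, with $\sigma=2\sqrt\delta$, give
\begin{equation}\label{e:total}
\begin{split}
\E\sum_{v,h}hN_{v,h}(\sigma)&\le\sum_h\big(n^+(\gamma h)-n^-(h)\big)\\
&\le Cr\big(l+\log(r/\sigma)\big)
\end{split}
\end{equation}
for all $0<\sigma\le1/2$.

\emph{Step 3: the approximation.} In the singular value decomposition of each $A_{v,h}$ keep the singular values exceeding $\gamma$. Add all these operators and their adjoints, which have disjoint supports, and call the resulting kernel $b_0$.

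The discarded part of $A_{v,h}$ is supported on a rectangle of area at most $h^2$. The integral of the norm of its kernel is thus at most $h$ times the sum of its singular values, and so at most $h\int_0^\gamma N_{v,h}(\sigma)\,d\sigma$.

A pair $s<t$ in $[0,1)$ is missed by all the rectangles only if, for some $h>(t-s)/2$, the grid $\vartheta+h\mathbb Z$ meets $(s,s+\min(t-s,\gamma h)]$. This has probability at most
$$\sum_{h>(t-s)/2}\min((t-s)/h,\gamma)\le(l+3)\gamma .$$
Together with \eqref{e:mass} and \eqref{e:total}, these two observations give
$$\E\iint|a-b_0|\le Cr2^{-l}(l+\log r).$$
Choose $l\le C\log(2r)$ so that the right side is at most $2^{-9}$. Let $m_0(t)$ be the sum of $2N_{v,h}(\gamma)$ over the dyadic intervals $[v-h,v+h)$ containing $t$. By \eqref{e:total}, $\E\int m_0\le Cr\log(2r)$.

Fix $\vartheta$ for which both integrals are at most three times these bounds. Delete from $b_0$ all generations below a sufficiently large finite depth. As $a$ is bounded, we still have $\iint|a-b_0|\le2^{-7}$. By Markov's inequality, for a large enough $C$ the set
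$$Z=\Big\{t\in[0,1):\int|a-b_0|(t,s)\,ds\le1,\ m_0(t)\le Cr\log2r\Big\}$$
has measure at least $63/64$. Let $b$ be the restriction of $b_0$ to $Z\times Z$. The Schur test gives $\|1_Z\mathcal A1_Z-B\|\le1$, so $\|B\|\le2$. Finally, $B_I=0$ unless $I$ meets $Z$. The intervals that contain a given point and meet $Z$ form a finite chain, so they contain a common point of $Z$. Hence the load is at most $\sup_Zm_0$. This proves Lemma~3.

\textbf{Proof of Lemma 4.} Call $\Phi\ge1$ a $q$-envelope of $B$ if \eqref{e:env} holds. Let $\beta_q(m)$ be the infimum of the numbers $\beta$ such that every $B$ of norm at most $1$ and load at most $m$ has a $q$-envelope with $\|\Phi\|_{L_2}\le\beta$. For $m<1$ we have $B=0$ and $\beta_q(m)=1$. We prove that, for $m\ge1$ and every integer $G\ge2$,
\begin{equation}\label{e:rec}
\beta_q(m)\le C_qG^{\frac12+\frac1{2q}}\big(\sqrt m+\beta_{2q}(m/G)\big).
\end{equation}
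We shall use the following fact. If $U\subset L_2(J;\R^d)$ has dimension at most $m$, then
\begin{equation}\label{e:chr}
|x(t)|^2\le K(t)\,\frac1{|J|}\int_J|x|^2\quad\text{for }x\in U,
\end{equation}
with a function $K$ whose mean over $J$ is at most $m$. One takes $K=\sum|x_i|^2$ for a basis of $U$ that is orthonormal for the normalized measure on $J$.

\emph{Step 1: groups of scales.} For a non-leaf $I$ put $m(I)=\sum_{J\supseteq I}\rk B_J$, and define its class to be $i=\max(1,\lceil Gm(I)/m\rceil)\le G$. Give $I$ the label $2i-1$ if $I=I_0$ or its parent has a smaller class. Otherwise give it the label $2i$. Labels do not decrease from parent to child.

For $0\le g\le2G$ let $B^g$ be the sum of the $B_I$ with label greater than $g$, and put $T_g=B^{g-1}-B^g$. Thus $B^0=B$ and $B^{2G}=0$. Let $\mathcal P_g$ be the partition of $I_0$ into the maximal dyadic intervals that are leaves or have label greater than $g$. These partitions become finer as $g$ increases. Write $\E_g$ for averaging over the members of $\mathcal P_g$. We have $B^g=\sum_{J\in\mathcal P_g}1_JB1_J$, and so
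\begin{equation}\label{e:local}
\E_g|B^gx|^2\le\E_g|x|^2,\qquad\|T_g\|\le2 .
\end{equation}
Fix $\beta>\beta_{2q}(m/G)$. If $g$ is even, $T_g$ has load at most $m/G$. It therefore has a $2q$-envelope $\Phi_g$ with $\|\Phi_g\|_{L_2}\le2\beta$. If $g$ is odd, the intervals with label $g$ are disjoint, and on each of them $T_g$ has rank at most $m$. Applying \eqref{e:chr} on each of them gives a $2q$-envelope $\Phi_g=2(1+K)^{1/2}$, with $\|\Phi_g\|_{L_2}^2\le8m$.

For $g'\le g$ and $J\in\mathcal P_g$, the restriction of $(B^{g'}-B^g)x$ to $J$ lies in the sum of the ranges of $1_JB_I$ over $I\supsetneq J$. This space has dimension at most $m$. By \eqref{e:chr} there is a function $K_g$, independent of $x$ and $g'$, with $\int K_g\le m$ and
\begin{equation}\label{e:far}
|(B^{g'}-B^g)x|^2\le K_g\,\E_g|(B^{g'}-B^g)x|^2 .
\end{equation}
Put $\Psi^2=\sum_{g=1}^{2G}(K_g+\Phi_g^2)$. Then $\Psi\ge1$ and $\int\Psi^2\le10Gm+4G\beta^2$.

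\emph{Step 2: stopping times.} Let $|x|\le1$ and $\eta=\int|x|^2$. Put $g_0=0$. At each point let $g_{i+1}$ be the least $g\in(g_i,2G]$ with $\E_g|B^{g_i}x|^2>2$, or $\infty$ if there is none. Let $\nu$ be the number of finite $g_i$ with $i\ge1$.

Consider a member $J$ of $\mathcal P_g$ on which $g_i=g$. By \eqref{e:local} and the weak maximal inequality for martingales, the proportion of $J$ on which $g_{i+1}<\infty$ is at most half the mean of $|x|^2$ over $J$. Hence
\begin{equation}\label{e:tail}
|\{\nu\ge i\}|\le2^{-i}\eta\quad\text{for }i\ge1.
\end{equation}
At points where $g_i\le g<g_{i+1}$, \eqref{e:local} and \eqref{e:far} give
$$|(B^{g_i}-B^g)x|\le(\sqrt2+1)K_g^{1/2}\le3\Psi .$$
Now write, pointwise,
\begin{align*}
Bx={}&\sum_{i=0}^{\nu-1}\big[(B^{g_i}-B^{g_{i+1}-1})x+T_{g_{i+1}}x\big]\\
&+(B^{g_\nu}-B^{2G})x .
\end{align*}
With $Y=\max_g|T_gx|/\Phi_g$ we obtain
$$|Bx|/\Psi\le3(\nu+1)+\nu Y,\qquad\int Y^{2q}\le2G\eta .$$
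On $\{\nu=0\}$ we have $(|Bx|/\Psi)^q\le3^{q-2}|Bx|^2$, whose integral is at most $3^{q-2}\eta$. On $\{\nu\ge1\}$ we have $|Bx|/\Psi\le\nu(6+Y)$. By \eqref{e:tail}, $\int\nu^{2q}\le C_q\eta$, so the Cauchy--Schwarz inequality gives
$$\int\nu^q(6+Y)^q\le C_qG^{1/2}\eta .$$
Thus $C_qG^{1/(2q)}\Psi$ is a $q$-envelope of $B$, which proves \eqref{e:rec}.

\emph{Step 3: iteration.} For $\bar\beta_q(m)=\beta_q(m)/\sqrt m$, inequality \eqref{e:rec} reads
$$\bar\beta_q(m)\le C_qG^{1/(2q)}\big(\sqrt G+\bar\beta_{2q}(m/G)\big).$$
Take $G=\lfloor m^\ve\rfloor+1$. After at most $1/\ve+1$ steps the load falls into $[1/G,1)$, where $\bar\beta\le\sqrt G$. The factors $G^{1/(2q)},G^{1/(4q)},\dots$ have product at most $\sqrt G$. Hence $\bar\beta_q(m)\le C_{q,\ve}G\le2C_{q,\ve}m^\ve$. This proves Lemma~4 and the proposition.
\end{pf}

\section{The price of linearity for non-causal DAEs and networks}
Consider the model of~\cite{Zhuk} on a finite horizon,
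\begin{equation}\label{e:dae}
\begin{split}
&F_0x_0=f_0,\quad F_kx_k-C_{k-1}x_{k-1}=f_k\quad(1\le k\le\tau),\\
&y_k=H_kx_k+g_k\quad(0\le k\le\tau),
\end{split}
\end{equation}
with $x_k\in\R^n$ and arbitrary rectangular matrices. It has the form \eqref{e:model} with $\varphi=(x_0,\dots,x_\tau)$. For $p=2$ the bounding set is the ellipsoid of~\cite{Zhuk}, and for $p=\infty$ it imposes a separate bound at each instant.

Let $\mathcal U(k)$ be the set of final states $\psi_k$ of those sequences $\psi_0,\dots,\psi_k$ that satisfy \eqref{e:dae} up to time $k$ with $f=0$, $g=0$, $y=0$. The minimax observable subspace of~\cite{Zhuk} is $\mathcal L(k)=\mathcal U(k)^\perp$.

\begin{Def}
$\lambda_p(n)$ is the supremum of the price of linearity over all models \eqref{e:dae} with $n$ states, all $S_k,R_k$ and all finite $\tau$.
\end{Def}

\begin{Thm}\label{t:dae}
Let $r\ge1$ and $\dim\mathcal L(k)\le r$ for all $k$. Then the bounds (a) and (b) of Proposition~\ref{p:main} hold for \eqref{e:dae}. Moreover, for every $\ve>0$,
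\begin{align*}
\tfrac12(n/2)^\ka\le\lambda_p(n)&\le C_{p,\ve}n^{\ka+\ve}&&\text{if }1<p<\infty,\\
n\le\lambda_p(n)&\le2n+1&&\text{if }p\in\{1,\infty\}.
\end{align*}
\end{Thm}

\begin{pf}
Suppose $x_k\in\mathcal U(k)$, and take $\psi$ as above with $\psi_k=x_k$. Then
$$Q_kM\varphi=M(x_0-\psi_0,\dots,x_k-\psi_k,0,\dots,0).$$
So the range $V$ of $M$ satisfies $\dim V/V_k\le\dim\mathcal L(k)\le n$, and Proposition~\ref{p:main} gives the upper bounds. For the lower bounds we exhibit spaces $V^0$ that have no projection of small norm, and apply part (c).

First, any projection of norm $\lambda$ onto the graph $\{(u,Wu)\}$ of a linear map $W$ has the form $(u,z)\mapsto(v,Wv)$ with $v=K_1u+K_2z$, where
\begin{equation}\label{e:graph}
K_1+K_2W=\Id,\quad\|WK_1\|_p\le\lambda,\quad\|K_2\|_p\le\lambda .
\end{equation}
Let $t$ be a power of $2$. Following the classical idea of~\cite{Sobczyk}, let $W$ be a symmetric orthogonal $t\times t$ matrix with entries $\pm t^{-1/2}$. For any $K$ we have $|\tr KW|\le t^{1-\ka}\|K\|_p$. This follows from $\tr KW=\sum\langle e_i,KWe_i\rangle$ if $p\ge2$, and from $\tr KW=\sum\langle We_i,Ke_i\rangle$ if $p\le2$. Taking traces in \eqref{e:graph} gives $t=\tr(WK_1W)+\tr(K_2W)$, so
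\begin{equation}\label{e:had}
\lambda\ge t^\ka/2 .
\end{equation}
This graph is $V^0$ for a constant state in $\R^t$ observed through $2t$ scalar measurements. Choosing $n/2<t\le n$ proves the first lower bound.

Now let $p\in\{1,\infty\}$. The example is close to the cycle spaces of diamond graphs~\cite{DKO}. Index time by the leaves, from left to right, of a $b$-ary tree of depth $n-1$. Let $E_j$ average over the leaves having the same ancestor at depth $j$. Then
$$\Pi=E_{n-1}-E_{n-2}+\dots\pm E_0$$
is an orthogonal projection. Let $U$ be its range. Since $E_{n-1}=\Id$ and $\rk\Gamma_k(E_j)\le1$, the width of $U$ is at most $n-1$ by \eqref{e:hankel}.

Average any projection onto $U$ over the automorphisms of the tree. This does not increase its norm. Any two leaves are exchanged by some automorphism, so the average is symmetric and equals $\Pi$. For a given leaf, there are at least $b^{n-1-j}(1-1/b)$ leaves whose last common ancestor with it has depth $j$. The corresponding entries of $\Pi$ have absolute value at least $b^{j-n+1}(1-1/b)$. Summing over $j=0,\dots,n-1$, every projection onto $U$ has norm at least $n(1-1/b)^2$, and $b$ is arbitrary.

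It remains to realize $U$ as $V^0$, which is the standard construction of a state space~\cite{FT}. Choose linear maps $\sigma_k:U\to\R^{n-1}$ with kernels $U_k$, and put $x_k(v)=(\sigma_kv,v_k)$. Let $F_0$ have kernel $x_0(U)$. Choose $F_k,C_{k-1}$ so that $F_kx=C_{k-1}x'$ exactly when $(x',x)=(x_{k-1}(v),x_k(v))$ for some $v\in U$. Let $H_k$ select the last coordinate. If $x_{k-1}(v)=x_{k-1}(v')$, then $v''=Q_{k-1}v+(\Id-Q_{k-1})v'$ belongs to $U$. It satisfies $x_j(v'')=x_j(v)$ for $j<k$ and $x_k(v'')=x_k(v')$. By induction, every undisturbed solution is $(x_k(v))_k$ for a single $v\in U$. Thus $V^0=U$.
\end{pf}

The criterion \eqref{e:wls} is the ellipsoidal one with $S_k,R_k$ replaced by $w_kS_k,w_kR_k$, and all its minimizers have the same image under $M$. Once the weights are known, the estimate is therefore computed by the dynamic programming of~\cite{Zhuk}, with no additional states. The weights depend on the model, the horizon and $p$, but not on $y$.

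We now replace the time axis by a finite graph $\mathbf G$. Every vertex $v$ carries a state $x_v\in\R^n$, an equation and a measurement, and every edge $e=\{u,v\}$ carries an equation:
\begin{equation}\label{e:net}
\begin{split}
&F_vx_v=f_v,\qquad y_v=H_vx_v+g_v,\\
&F_ex_v-C_ex_u=f_e .
\end{split}
\end{equation}
This is \eqref{e:model} with one block for each vertex and each edge. Let $\lambda_p(\mathbf G,n)$ be the supremum of the price of linearity over all such models.

Recall that a path decomposition of $\mathbf G$ is a sequence of sets of vertices, called bags, such that each vertex and each edge lies in some bag, and the bags containing any given vertex are consecutive. The pathwidth is the least $\pi$ for which there is such a sequence with bags of size at most $\pi+1$.

\begin{Thm}\label{t:net}
Let $n\ge2$, $1\le p\le\infty$, $p\ne2$, $\ve>0$, and let $\mathbf G$ have pathwidth $\pi$. Then
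$$c\,\pi^{\ka/12}\le\lambda_p(\mathbf G,n)\le
\begin{cases}C_{p,\ve}(n(\pi+1))^{\ka+\ve},&1<p<\infty,\\ 2n(\pi+1)+1,&p=1,\infty.\end{cases}$$
In particular, for fixed $n$ and $p$, $\lambda_p(\cdot,n)$ is bounded on a family of graphs if and only if the pathwidth is bounded on it. For the $t\times t$ grid and $1<p<\infty$, $\lambda_p(\mathbf G,n)=t^{\ka+o(1)}$ as $t\to\infty$.
\end{Thm}

\begin{pf}
Assign each block to a bag containing its vertices, and order the blocks according to their bags. Suppose block $k$ is assigned to the bag $X$. A vertex that occurs both in a block $j\le k$ and in a block $j>k$ lies in $X$. So if $\varphi$ vanishes on $X$, then $Q_kM\varphi=M\varphi'$, where $\varphi'$ agrees with $\varphi$ on the vertices occurring in the blocks $j\le k$ and is zero elsewhere. The width is thus at most $n(\pi+1)$, and the upper bounds follow from Proposition~\ref{p:main}.

For the lower bound it is enough to take $n=2$. Any space $V^0$ obtained on a minor of $\mathbf G$ is also obtained on $\mathbf G$, up to identically zero coordinates. For this, impose $x_u=x_v$ on the contracted edges and use zero matrices on the deleted vertices and edges. In view of Proposition~\ref{p:main}(c), we may therefore work with minors. We use two of them.

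\emph{Grids.} Let $W$ be the $t\times t$ matrix from \eqref{e:had}. On the grid with $t$ rows and $t+1$ columns use states $(u_{ij},z_{ij})$. Impose $u_{i+1,j}=u_{ij}$ and
$$z_{i1}=0,\qquad z_{i,j+1}=z_{ij}+W_{ij}u_{ij}\quad(j\le t).$$
Measure $u_{1j}$ for $j\le t$, and $z_{i,t+1}$ for $i\le t$. Then $V^0$ is the graph of $W$, so \eqref{e:had} applies. Since the $t\times t$ grid has pathwidth at most $t$, this also proves the last assertion.

\emph{Binary trees.} Identify the vertices of the complete binary tree of depth $h$ with the dyadic intervals $I\subset[0,1)$ of length at least $2^{-h}$. Use states $(m_I,d_I)$ and the equations $m_{I'}=m_I+d_I$, $m_{I''}=m_I-d_I$ for the halves $I',I''$ of $I$. Measure $|I|^{1/p}m_I$ at the leaves and $\theta|I|^{1/p}d_I$ elsewhere, with $\theta>0$ to be chosen. This is a martingale version of Rosenthal's diagonal in $\ell_2\oplus\ell_p$~\cite{Rosenthal}.

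Let $Y$ be the space of functions constant on the leaves, with the $L_p$ norm. Let $X$ be the space of families $z=(z_I)$ indexed by the non-leaves, with norm $\|(|I|^{1/p}z_I)\|_p$. Put $\chi_I=1_{I'}-1_{I''}$ and
$$(\mathcal Du)_I=\frac1{|I|}\int u\chi_I,\qquad\mathcal Tz=\sum_Iz_I\chi_I .$$
Then $V^0$ is the graph of $\theta\mathcal D:Y\to X$, and $\mathcal D\mathcal T=\Id$. By \eqref{e:graph}, a projection of norm $\lambda$ onto it gives
\begin{equation}\label{e:split}
\Id_X=\theta^{-1}K\mathcal T+\theta\mathcal DK_2,
\end{equation}
where $K=\theta\mathcal DK_1:Y\to X$ and $K_2:X\to Y$ have norms at most $\lambda$.

For an operator $A$ on $X$ put $\operatorname{Tr}A=\sum_I|I|A_{II}$, so that $\operatorname{Tr}\Id_X=h$. We have $\|\chi_I\|_{L_p}=|I|^{1/p}$ and $|(\mathcal Du)_I|\le|I|^{-1/p}\|u\|_{L_p}$. So the diagonal entries of $K\mathcal T$ and $\mathcal DK_2$ are at most $\lambda$, and both traces are at most $\lambda h$.

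One of them is much smaller. Let $\sigma=(\sigma_I)$ be independent random signs. Then $\|\mathcal T\sigma\|_{L_2}=\sqrt h$ and $\|\sigma\|_X=h^{1/p}$. If $p>2$,
$$\operatorname{Tr}\mathcal DK_2=\E\int(K_2\sigma)(\mathcal T\sigma)\le\lambda h^{1/p+1/2}=\lambda h^{1-\ka}.$$
If $p<2$,
$$\operatorname{Tr}K\mathcal T=\E\sum_I|I|\sigma_I(K\mathcal T\sigma)_I\le\lambda h^{1/p'+1/2}=\lambda h^{1-\ka}.$$
Take traces in \eqref{e:split}, with $\theta=h^{\ka/2}$ in the first case and $\theta=h^{-\ka/2}$ in the second. This gives
\begin{equation}\label{e:tree}
\lambda\ge h^{\ka/2}/2 .
\end{equation}

\emph{Arbitrary graphs.} A graph of pathwidth at least $sh+2$ has treewidth at least $s$ or contains a subdivision of the complete binary tree of depth $h$~\cite{GJNW}. There is an absolute integer $C_0$ such that a graph of treewidth at least $C_0t^{10}$ has a $(t+1)\times(t+1)$ grid minor~\cite{CT}. Let $t$ be the largest power of $2$ with $C_0t^{12}+2\le\pi$, and take $s=C_0t^{10}$, $h=t^2$. Then \eqref{e:had} or \eqref{e:tree} gives $\lambda_p(\mathbf G,n)\ge t^\ka/2\ge c\pi^{\ka/12}$. If there is no such $t$, then $\pi$ is bounded and $\lambda_p(\mathbf G,n)\ge1$ suffices.
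\end{pf}

The lower bounds in both theorems persist, up to a factor $2$, if the linear estimator may be chosen after the loss. Indeed, for $\mathcal N(\varphi)=\|M\varphi\|_p$ the error of a linear estimator equals its price by \eqref{e:price}, while any selection from $\mathscr G(y)$ has error at most $2$.

\textbf{3.1. Example.} The weights cannot be omitted. Let a scalar constant $\varphi$ be observed through $y_k=v_k\varphi+g_k$, with $R_k=1$ and $v=(1,\tau^{-1/2},\dots,\tau^{-1/2})\in\R^{\tau+1}$. The width is $1$. Ordinary least squares has price
$$\|v\|_p\|v\|_{p'}/\|v\|_2^2\ge\tau^\ka/2,$$
which is unbounded for $p\ne2$. For finite $p$, the weights $w_k=v_k^{p-2}$ give
$$\hat\varphi_w(y)=\|v\|_p^{-p}\sum_kv_k^{p-1}y_k .$$
By H\"older's inequality this estimator has price $1$.

\textbf{3.2. Other bounding sets.} Let $\|\cdot\|_X$ be a norm on finitely supported real sequences that is invariant under permutations and changes of sign. Use it in place of the $\ell_p$ norm to bound the sequence of block sizes. Criterion \eqref{e:price} and Proposition~\ref{p:main}(c) hold with the same proofs. The following statement is a translation of a theorem of Lindenstrauss and Tzafriri.

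\begin{Cor}\label{c:norm}
Fix $n\ge1$. The price of linearity is bounded over all models \eqref{e:dae} with $n$ states and all finite horizons if and only if $\|\cdot\|_X$ is equivalent to an $\ell_p$ norm, $1\le p\le\infty$.
\end{Cor}

\begin{pf}
Sufficiency follows from \eqref{e:price} and Theorem~\ref{t:dae}. For necessity, let $u^1,u^2,\dots$ be nonzero vectors supported on consecutive finite intervals of indices. Consider the scalar DAE with $x_k=x_{k-1}$ inside each interval, no equation between intervals, and $H_k=u^i_k$ on the $i$th interval. Stopped after $N$ intervals, it has $V^0=\operatorname{span}(u^1,\dots,u^N)$. So these spans are the ranges of uniformly bounded projections.

Averaging over changes of sign on the intervals makes the projections block diagonal. A diagonal subsequence then gives a bounded projection of the completion of $X$ onto the closed span of all the $u^i$. By symmetry the same holds after any permutation of the indices. A normalized unconditional basis with this property is equivalent to the unit vector basis of $c_0$ or of some $\ell_p$, $1\le p<\infty$ \cite[Theorem~2.a.10]{LT}.
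\end{pf}

\section{Conclusion}
For $1<p<\infty$, one linear estimator recovers the whole trajectory of a time-varying non-causal DAE at a price whose exponent in the state dimension is that of the static problem. At $p=1,\infty$ the exponent doubles. Within networks with a fixed number $n\ge2$ of states per vertex, and for $p\neq2$, bounded pathwidth is necessary and sufficient for a price independent of size.

Three questions are not settled here. We do not know whether the factor $n^\ve$ in Theorem~\ref{t:dae} can be removed, or whether the weights can be computed efficiently. The exponents in Theorem~\ref{t:net} are not matched for general graphs: for $1<p<\infty$ and the binary tree of depth $h$, our bounds are of orders $h^{\ka/2}$ and $h^{\ka+\ve}$.

\end{document}
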